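# UNIVERSAL CONSTRUCTION POINTS AND SHARP BOUNDS FOR TRANSFORMED DENSITY REJECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask what transformed density rejection can guarantee for all $T_c$-concave densities, $-1<c\le 0$, when the mode and $n$ points on either side are the construction points. For $c\le -1/2$ and every $n$ we determine the worst-case area of the best squeeze. It is the eigenvalue of a nonlinear integral equation, and for $n=1$ it is the reciprocal of Leydold's universal rejection constant. For all $c$ and $n$ we find the fixed density levels that minimize the worst-case ratio of hat to squeeze. We also obtain the sharp constants for hat and squeeze as $n\to\infty$, together with explicit densities that attain them.

*Mathematics Subject Classification.* Primary: 65C10. Secondary: 41A44, 52A27.

*Key words and phrases.* Non-uniform random variates, transformed density rejection, T-concave distributions, construction points, polygonal approximation.

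## 1. Introduction

Let $T_0(y)=\log y$ and $T_c(y)=-y^c$ for $-1<c<0$. A density $f$ is *$T_c$-concave* if $T_c(f)$ is concave. Throughout we write
$$c=-r/(r+1),\qquad r\ge 0 .$$
Transformed density rejection (Gilks and Wild 1992; Hörmann 1995) chooses finitely many construction points. Tangents to $T_c(f)$ at these points give a hat $h\ge f$, and secants give a squeeze $s\le f$. One variate then costs on average $\int h/\int f$ iterations and $\int(h-s)/\int f$ evaluations of $f$.

Leydold (2003) compares two constants that hold for the whole class.

**Theorem 1** (Leydold 2003, Theorem 7 and §4, where (b) is attributed to Derflinger). *Let $r>0$.*

(a) *The smallest function above all $T_c$-concave probability densities with given mode, given density at the mode and given c.d.f. at the mode has area*
$$\alpha_{\rm univ}(r)=\frac{r+1}{r}\int_0^1\frac{1-v^r}{1-v}\,dv .$$

(b) *With the mode and one optimal construction point on either side, the sharp upper bound for $\int h/\int f$ is*
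$$\alpha_{\rm tdr}(r)=1/\bigl(1-(r+1)^{-1/r}\bigr).$$

The limits at $r=0$ are $\pi^2/6$ (Devroye 1984) and $e/(e-1)$. In practice one uses many more than three points. It is therefore natural to ask what can be guaranteed with $n$ points on either side, which density is then the hardest, and whether the points can be placed by a universal rule.

Derflinger and Hörmann (2005) describe asymptotically optimal points for a given sufficiently regular density. Hoehner and Novaes (2023) show that symmetric rearrangement cannot enlarge the best squeeze, which leaves the worst profile undetermined. For $r=1$, hat and squeeze are polygons in the ratio-of-uniforms plane (Leydold 2000). There the theorems of Sas (1939) and Lázár (1947) give sharp bounds when all vertices are free, whereas our squeeze has two prescribed vertices. For $r\ne1$ we know of no sharp bound for more than three points.

In this paper we show that each constant of Theorem 1 is the first term of a sequence.

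- For $r\ge1$ the worst-case value of the optimal $\int s/\int f$ is an eigenvalue $\lambda_n$, with $1/\lambda_1=\alpha_{\rm univ}$. A universal rule with one uniform random number achieves this value on average for every $f$ (Theorems 7 and 8). This is the main result.
- For $r\ge0$, among rules that put the points where $f$ crosses fixed fractions of its maximum, the best bound for $\int h/\int s$ is a number $\rho_n$ with $\rho_1=\alpha_{\rm tdr}$ (Theorem 4).
- For fixed $r\ge 0$ and $n\to\infty$, the worst-case optimal rejection constant is $1+(1+o(1))(r+1)\pi^2/(24n^2)$, and the worst-case loss of the squeeze is twice this excess. Among log-concave densities, $\cos^2x$ on $[-\pi/2,\pi/2]$ is asymptotically hardest (Theorem 11).

## 2. T-concave distributions and their levels

**2.1. Width functions.** For $z\in[0,\infty]$ let
$$u(z)=(1+rz)^{-1/r},\qquad G=1-u,\qquad g=G'=u^{r+1},\tag{1}$$
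with $u(z)=e^{-z}$ if $r=0$. Thus $G$ is the c.d.f. of a generalized Pareto distribution, and $T_c(g(z))$ is affine in $z$.

Densities are taken upper semicontinuous and need not be normalized. A density with mode $\mu$ is $T_c$-concave exactly when $f=f(\mu)\,g(\varphi)$ for a convex $\varphi\colon\mathbb R\to[0,\infty]$. We call $z$ the *depth* of the level $f(\mu)g(z)$.

When the mode is a construction point, with horizontal tangent, the two sides of it do not interact. So we assume $\mu=0$ and $f(0)=1$, and work on the positive half-line. Inequalities for both sides follow by addition, and examples by reflection. The *width function*
$$x(z)=\max\{\xi\ge0\colon f(\xi)\ge g(z)\},\qquad 0<z<\infty,$$
is non-negative, non-decreasing and concave. Every non-zero function with these properties arises from a $T_c$-concave density. The area below $f$ is $A(x)=\int_0^\infty x(z)\,|g'(z)|\,dz$.

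The simplest width functions are
$$x_a(z)=\min(z,a)/G(a),\qquad 0\le a\le\infty,$$
with the limits $1$ for $a=0$ and $z$ for $a=\infty$. They correspond to the triangles in Leydold (2003, §3.1), and $A(x_a)=1$. Integrating the second derivative of a width function twice gives
$$x=\int_{[0,\infty]}x_a\,\nu(da),\qquad A(x)=\nu([0,\infty]).\tag{2}$$
Here $\nu(da)=-G(a)\,x''(da)$ on $(0,\infty)$, and $\nu$ has the atoms $x(0+)$ at $0$ and $x'(\infty)$ at $\infty$. Conversely, every finite measure $\nu\ne0$ defines a width function.

**2.2. Hat and squeeze.** A *design* $D$ is a sequence $0<z_1<\dots<z_n<\infty$. We put $z_0=0$ and $z_{n+1}=\infty$ and call the intervals $[z_j,z_{j+1}]$ *cells*. The construction points are the mode and the points $(x(z_i),g(z_i))$.

Describing the points by depths does not change the optimal areas. If $f$ jumps to $0$, a point may lie on the vertical segment at the jump. It then has a vertical tangent and can be moved up to the graph without loss. A point on a flat top of $f$ is no better than the end of that top, which is the limit $z\to0$.

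Let $m(p,q)=(G(q)-G(p))/(q-p)$, with $m(p,p)=g(p)$ and $m(p,\infty)=0$. This is the mean height of the squeeze between points of depths $p$ and $q$. After summation by parts, the area of the squeeze is
$$S(x,D)=\sum_{i=1}^n x(z_i)\,\bigl[m(z_{i-1},z_i)-m(z_i,z_{i+1})\bigr].\tag{3}$$
Let $\ell_i$ be the tangent to $x$ at $z_i$, formed with the left derivative at a corner. The area of the hat is
$$H(x,D)=\int_0^\infty\min_i\ell_i(z)\,|g'(z)|\,dz .$$

**2.3. Reduction to a single function.** Both areas can be read off from approximations of $G$. Let $G_D$ interpolate $G$ linearly at $z_0,\dots,z_n$ and be constant beyond $z_n$. Let
$$L_\zeta(a)=G(\zeta)+(a-\zeta)\,g(\zeta)$$
be the tangent to $G$ at $\zeta$, so that $L_0(a)=a$, and put $L_\infty=1$. Choose a point $\zeta_j$ in each cell $[z_j,z_{j+1}]$, always with $\zeta_0=0$ and $\zeta_n=\infty$. Define $G^\zeta=L_{\zeta_j}$ on $[z_j,z_{j+1})$. Quotients of these functions at $a=0$ and $a=\infty$ are understood as limits.

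**Lemma 2.** *If $x$ is given by (2), then*
$$S(x,D)=\int\frac{G_D}{G}\,d\nu\qquad\text{and}\qquad H(x,D)=\min_\zeta\int\frac{G^\zeta}{G}\,d\nu .$$

*Proof.* Using $\ell_i$ on $(\zeta_{i-1},\zeta_i)$ in place of the minimum gives an upper bound for $H$. It equals $H$ when the $\zeta_j$ are crossing points of consecutive tangents. This bound and $S$ are linear in $x$, so it suffices to compute them for $\min(\cdot,a)$ with $a>0$ and $z_j\le a<z_{j+1}$. The cases $x_0$ and $x_\infty$ follow as limits.

The squeeze has area $G(z_j)+(a-z_j)\,m(z_j,z_{j+1})=G_D(a)$. The tangents are $\ell_i(z)=z$ for $i\le j$ and $\ell_i(z)=a$ for $i>j$. Hence the bound for the hat is $\int_0^{\zeta_j}z\,|g'(z)|\,dz+a\,g(\zeta_j)=L_{\zeta_j}(a)$. □

## 3. Fixed levels

We first use the same design for every density. Define $\rho(D)=\max_{[0,\infty]}G/G_D$.

**Lemma 3.** *Every width function satisfies $H(x,D)\le\rho(D)\,S(x,D)$, and no smaller constant has this property.*

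*Proof.* Let $R_j$ be the maximum of $G/G_D$ on the $j$-th cell, attained at $\zeta_j$. In an inner cell, $\zeta_j$ is an interior point at which the line $R_jG_D$ touches $G$ from above. Hence $R_jG_D=L_{\zeta_j}$ on that cell. The same identity holds in the two outer cells, where $\zeta_0=0$ and $\zeta_n=\infty$. Thus $G^\zeta\le\rho(D)\,G_D$, and Lemma 2 gives the inequality. If $a$ maximizes $G/G_D$, then $H(x_a,D)\ge A(x_a)=\rho(D)\,S(x_a,D)$. □

To minimize $\rho(D)$ we look for a polygon whose sides touch $G$ and whose vertices lie on $\rho\,G$. Given $\rho>1$, start at $\zeta_0=0$ and solve successively
$$L_{\zeta_{i-1}}(z_i)=\rho\,G(z_i)=L_{\zeta_i}(z_i),\qquad \zeta_{i-1}<z_i<\zeta_i .\tag{4}$$

**Theorem 4.** *Let $r\ge0$ and $n\ge1$. There is exactly one $\rho=\rho_n>1$ for which (4) ends with $\zeta_n=\infty$. The resulting design gives*
$$\int h\le\rho_n\int s$$
*for every $T_c$-concave density. No fixed design with $n$ levels has a smaller constant. Moreover $\rho_1=\alpha_{\rm tdr}(r)$.*

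*Proof.* The quotient $R(z,\zeta)=L_\zeta(z)/G(z)$ equals $1$ for $z=\zeta$ and increases strictly when either variable moves away from the other. Indeed, $\partial_\zeta L_\zeta(z)=(z-\zeta)g'(\zeta)$. Also, the numerator $g(\zeta)G(z)-L_\zeta(z)g(z)$ of $\partial_zR$ vanishes at $z=\zeta$ and has derivative $-L_\zeta g'>0$.

Furthermore $R\to\infty$ as $z\to\infty$, and $R\to1/G(z)$ as $\zeta\to\infty$. So a finite $\zeta_{i-1}$ determines $z_i$, and a finite $\zeta_i$ exists exactly when $\rho\,G(z_i)<1$. As long as they exist, $z_i$ and $\zeta_i$ ($i\ge1$) are continuous and strictly increasing in $\rho$, and they tend to $0$ as $\rho\to1$.

Put $\rho_0=\infty$. By induction, $\rho\,G(z_i)$ is defined on $(1,\rho_{i-1})$. It increases there from $0$ to $\rho_{i-1}$, because $z_i\to\infty$ at the right end. Hence it equals $1$ at exactly one point $\rho_i$.

For $\rho=\rho_n$, equation (4) says that $G^\zeta=\rho_nG_D$. Thus $G/G_D$ has maximum $\rho_n$ in every cell. Given another design $D'$, take the smallest $j\ge0$ with $z'_{j+1}\ge z_{j+1}$. Then $[z_j,z_{j+1}]\subseteq[z'_j,z'_{j+1}]$. By concavity $G_{D'}\le G_D$ on the smaller cell, so $\rho(D')\ge\rho_n$. Now apply Lemma 3.

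For $n=1$ we get $z_1=\rho_1G(z_1)=1$, and hence $\rho_1=1/G(1)$. □

There is also a design in closed form. Define the *angle* $\theta\in[0,\pi/2]$ of a depth $z$ by
$$u(z)=\cos^2\theta,\qquad\text{so that}\qquad G(z)=\sin^2\theta,\quad g(z)=\cos^{2r+2}\theta .\tag{5}$$

**Theorem 5.** *Let $r\ge0$ and $d=\pi/(2n+2)$. The levels $f(\mu)\cos^{2r+2}(id)$, $i=1,\dots,n$, give*
$$\int s\ \ge\ \bigl(1-(r+1)\sin^2d\bigr)\int h$$
*for every $T_c$-concave density. For $r=1$ they form an optimal fixed design, and $\rho_n=1/\cos^2d$.*

*Proof.* Let $[p,q]$ be a bounded cell and $p<a<q$. Write $u_->u>u_+$ for the values of $u$ at $p,a,q$. Let $k_-$ and $k_+$ be the means of $v^{-r-1}$ over $[u,u_-]$ and $[u_+,u]$. Since $dz=-u^{-r-1}du$,
$$G(a)-G_D(a)=(u_--u)(u-u_+)\,\frac{k_+-k_-}{q-p}.$$
Let $\Lambda$ be the tent function on $[u_+,u_-]$ with peak $1$ at $u$. Then $\Lambda(v)\le v/u$, and integration by parts gives
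$$k_+-k_-=(r+1)\int\Lambda(v)\,v^{-r-2}\,dv\le(r+1)\,\frac{q-p}{u}.$$
For $r=1$ direct calculation gives $k_+-k_-=(q-p)/u$. Therefore
$$1-\frac{G_D(a)}{G(a)}\le(r+1)\,W,\qquad W=\frac{(u_--u)(u-u_+)}{u(1-u)},$$
and the left side equals $W$ if $r=1$. Letting $q\to\infty$ covers the last cell.

Let $\theta_-,\theta,\theta_+$ be the angles of $p,a,q$. Put
$$X=\sin(\theta-\theta_-)\sin(\theta_++\theta),\qquad Y=\sin(\theta+\theta_-)\sin(\theta_+-\theta).$$
Then $W=4XY/\sin^22\theta$ and $X+Y=\sin2\theta\,\sin d$. Hence $W\le\sin^2d$, and Lemma 3 gives the inequality.

The value $\sin^2d$ is reached in each inner cell, where $X=Y$, and in the outer cells as $\theta\to0$ or $\pi/2$. For $r=1$ all cells thus have the same maximum $1/\cos^2d$ of $G/G_D$. This implies optimality as in Theorem 4. □

*Remark.* The constant for $r=1$ is that of Lázár (1947) for $(2n+2)$-gons. For example, $31$ points guarantee $\int h<1.01\int s$ for every $T_{-1/2}$-concave density.

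These results give the following algorithm. It needs on average at most $\rho(D)$ iterations and $\rho(D)-1$ evaluations of $f$ per variate, not counting the setup.

**Algorithm ULTDR**

**Require:** $T_c$-concave density $f$, mode $\mu$, design $D$ from Theorem 4 or 5.

/∗ Setup ∗/

1. For $i=1,\dots,n$ find the two ends of $\{\xi\colon f(\xi)\ge f(\mu)\,g(z_i)\}$.
2. Build $h$ and $s$ from the mode and these points as in §2.2.

/∗ Generator ∗/

3. **repeat** generate $X$ with density proportional to $h$, and $U$ uniform on $(0,1)$,
4. **until** $U\,h(X)\le s(X)$ or, failing that, $U\,h(X)\le f(X)$.
5. **return** $X$.

*Remark.* The equations in step 1 need not be solved exactly. Lemma 3 applies, on each side, to the levels that are actually hit.

## 4. The optimal squeeze

We now allow the design to depend on $f$. The best guarantee for the squeeze will nevertheless come from universal levels, chosen at random.

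**4.1. Random levels.** Express the mean height $m$ in terms of levels by $M(g(p),g(q))=m(p,q)$. Thus
$$M(a,b)=\int_0^1\bigl((1-\tau)a^c+\tau b^c\bigr)^{1/c}d\tau=r\,\frac{a^{1+c}-b^{1+c}}{b^c-a^c}.$$
This is the logarithmic mean in the limit $r=0$, and $\sqrt{ab}$ for $r=1$. It is symmetric and continuous on $[0,1]^2$, it increases strictly in each variable on $(0,1]^2$, and $M(a,0)=0$.

Functions $y$ on $[0,n]$ are extended by $y=1$ to the left and by $y=0$ to the right. We consider the equation
$$\lambda\,y(t)=\mathcal Ky(t):=\int_t^{t+1}M\bigl(y(\tau-1),y(\tau)\bigr)\,d\tau,\qquad 0\le t\le n .\tag{6}$$
Differentiation gives
$$-\lambda\,y'(t)=M\bigl(y(t-1),y(t)\bigr)-M\bigl(y(t),y(t+1)\bigr).\tag{7}$$

**Lemma 6.** *For $r\ge0$ and $n\ge1$, equation (6) has a solution with $\lambda>0$, $y\in C^1[0,n]$, $y(0)=1$, $y(n)=0$, and $y'<0$ on $(0,n)$.*

*Proof.* Let $\gamma=\min(1/2,1/(r+1))$. We claim that $M(a,b)\ge a^\gamma b^{1-\gamma}$ for $a\ge b$. For $r\ge1$ write $a=v^{r+1}$ and $b=w^{r+1}$. Then
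$$M(a,b)=v^rw^r\,\frac{r(v-w)}{v^r-w^r}\ge v\,w^r .$$
For $r<1$ the claim follows from the case $r=1$, since power means increase with $c$.

For $0<\varepsilon<1$ put $y_*(t)=\varepsilon^{t+1}(1-t/n)^{1/\gamma}$. Let $\mathcal Y$ be the set of non-increasing functions $y\ge y_*$ on $[0,n]$ with $y(0)=1$, $y(n)=0$ and Lipschitz constant at most $1/\varepsilon$. It contains $1-t/n$, and it is convex and compact in $C[0,n]$.

For $y\in\mathcal Y$ and $\tau\in[0,n]$ we have $y(\tau-1)\ge\varepsilon^\tau n^{-1/\gamma}$. Consequently
$$M\bigl(y(\tau-1),y(\tau)\bigr)\ge\varepsilon^{\tau+1-\gamma}\,n^{-1/\gamma}\,(n-\tau)^{1/\gamma-1}.$$
Integrate this over $t\le\tau\le t+\gamma(n-t)/(2n)$. On that interval $\tau\le t+\gamma/2$ and $n-\tau\ge(n-t)/2$, so
$$\mathcal Ky(t)\ge\frac{\gamma}{n\,2^{1/\gamma}}\;\varepsilon^{-\gamma/2}\,y_*(t).$$
Choose $\varepsilon$ so small that this gives $\mathcal Ky\ge y_*$. The function $\mathcal Ky$ is non-increasing, has Lipschitz constant at most $1$ and vanishes at $n$. Also $\varepsilon\le\mathcal Ky(0)\le1$. Hence $y\mapsto\mathcal Ky/\mathcal Ky(0)$ maps $\mathcal Y$ continuously into itself. Schauder's theorem provides a fixed point. It solves (6), is $C^1$, and is positive on $[0,n)$.

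Suppose $y'(t)=0$ for some $t\in(0,n)$. Then (7) forces $y(t+1)=y(t-1)>0$. So $t+1<n$ and $y$ is constant on $[t-1,t+1]$, whence $y'(t+1)=0$. Repeating this step leads to a contradiction. □

Fix such a solution and put $z(t)=g^{-1}(y(t))$. Thus $z(t)=0$ for $t\le0$ and $z(t)=\infty$ for $t\ge n$. Define the designs
$$D_w=\bigl(z(w),z(w+1),\dots,z(w+n-1)\bigr),\qquad 0<w<1 .$$
Averaging over a one-parameter family of inscribed polygons is the idea of Sas (1939). Equation (6) selects the family that suits our problem.

**Theorem 7.** *Let $r\ge0$ and let $w$ be uniform on $(0,1)$. For every $T_c$-concave density, the squeeze of the design $D_w$ has expected area exactly $\lambda\int f$.*

*Proof.* By (3) and (7), $S(x,D_w)=-\lambda\sum_{i=0}^{n-1}x(z(w+i))\,y'(w+i)$. Integration over $w$ gives $-\lambda\int_0^nx(z(t))\,y'(t)\,dt=\lambda A(x)$. □

**4.2. The worst case.** For $r\ge1$ no choice of points can guarantee more, even with full knowledge of $f$.

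**Theorem 8.** *Let $r\ge1$ and $n\ge1$. Then the number $\lambda=\lambda_n$ in Lemma 6 is unique, and*
$$\min_f\ \sup\ \frac{\int s}{\int f}=\lambda_n .$$
*The minimum is over all $T_c$-concave densities. The supremum is over all squeezes built from the mode and $n$ points on either side.*

We construct a density for which all the designs $D_w$ are stationary, and then show that they are optimal. The hypothesis $r\ge1$ enters through the representation
$$u(z)=\int\frac{\omega(d\sigma)}{z+\sigma},\qquad\text{hence}\qquad m(p,q)=\int\frac{\omega(d\sigma)}{(p+\sigma)(q+\sigma)},\tag{8}$$
with a positive measure $\omega$ on $[1/r,\infty)$. For $r=1$ it is the unit mass at $1$. For $r>1$ it comes from the formula
$$v^{-1/r}=\frac{\sin(\pi/r)}{\pi}\int_0^\infty\frac{\tau^{-1/r}}{v+\tau}\,d\tau,\qquad v=z+1/r .$$

Let $z$ be one depth of a design, with neighbors $p<z<q$. On $[p,z]$ we have $G_D(a)=G(p)+(a-p)\,m(p,z)$. On $[z,q]$ we have $G_D(a)=G(q)-(q-a)\,m(z,q)$, or $G_D(a)=G(z)$ if $q=\infty$. By (8), the derivative of $G_D(a)/G(a)$ with respect to $z$ is
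$$e_a(p,z,q)=\begin{cases}\displaystyle\ \ \frac1{G(a)}\int\frac{(q-a)_+}{q+\sigma}\,\frac{\omega(d\sigma)}{(z+\sigma)^2},&a>z,\\[3ex]\displaystyle-\frac1{G(a)}\int\frac{(a-p)_+}{p+\sigma}\,\frac{\omega(d\sigma)}{(z+\sigma)^2},&a<z.\end{cases}\tag{9}$$
Here $(q-a)_+/(q+\sigma)$ means $1$ if $q=\infty$, and the values at $a=0,\infty$ are limits in $a$.

Two properties are visible in (9). First, $e_a$ is non-decreasing in $p$ and in $q$. Second, $|e_a|\le(1+rz)\,g(z)/G(z)$. By Lemma 2 and dominated convergence,
$$\frac{\partial S}{\partial z}=\int e_a(p,z,q)\,\nu(da)\qquad\text{whenever }\nu(\{z\})=0.\tag{10}$$
Write $E(t,a)=e_a\bigl(z(t-1),z(t),z(t+1)\bigr)$.

**Lemma 9.** *Let $r\ge1$. There is a probability measure $\nu$ on $[0,\infty]$ such that $\int E(t,a)\,\nu(da)=0$ for all but countably many $t\in(0,n)$.*

*Proof.* We first show that for $0<t<t'<n$ there is a $\kappa>0$ with
$$E(t',a)\ge\kappa\,E(t,a)\qquad\text{for all }a\in(0,\infty)\setminus[z(t),z(t')].\tag{11}$$
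Let $(p,z,q)$ and $(p',z',q')$ be the triples that belong to $t$ and $t'$. Let $P_-$ and $P_+$ be the probability measures proportional to
$$\frac{\omega(d\sigma)}{(p+\sigma)(z+\sigma)^2}\qquad\text{and}\qquad\frac{\omega(d\sigma)}{(q+\sigma)(z+\sigma)^2},$$
where the factor $q+\sigma$ is omitted if $q=\infty$. Let $\kappa_\pm$ be the mean of $\bigl((z+\sigma)/(z'+\sigma)\bigr)^2$ under $P_\pm$. This function and $dP_+/dP_-$ both increase with $\sigma$. Chebyshev's covariance inequality therefore gives $\kappa_+\ge\kappa_-$.

Replacing $p',q'$ by $p,q$ in (9) cannot increase $E(t',a)$. Thus $E(t',a)\ge\kappa_-E(t,a)$ for $a<z$, and $E(t',a)\ge\kappa_+E(t,a)$ for $a>z'$. In the latter case $E(t,a)\ge0$. So (11) holds with $\kappa=\kappa_-$.

Next we solve a finite problem. Put $t_i=in/(k+1)$ and choose
$$0<a_0<z(t_1)<a_1<\dots<z(t_k)<a_k<\infty .$$
By (11) there are positive factors $C_i$ such that the numbers $b_{ij}=C_iE(t_i,a_j)$ satisfy $b_{i+1,j}\ge b_{ij}$ for $1\le i<k$ and $j\ne i$. Put $b_{0j}=b_{k+1,j}=0$. By the signs in (9), the inequality then also holds for $i=0$ and $i=k$, again with $j\neq i$. Hence the matrix
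$$Q_{ji}=b_{i+1,j}-b_{ij},\qquad 0\le i,j\le k,$$
has non-negative entries off the diagonal and zero row sums. It is the generator of a finite Markov chain, so it has a stationary distribution $(\pi_j)$. Stationarity says that $\sum_j\pi_jb_{ij}$ does not depend on $i$, and this sum vanishes for $i=0$. The measure $\nu_k$ with mass $\pi_j$ at $a_j$ therefore satisfies $\int E(t_i,a)\,\nu_k(da)=0$ for $i=1,\dots,k$.

Let $\nu$ be a weak limit of a subsequence of $(\nu_k)$ on the compact space $[0,\infty]$. Take $t\in(0,n)\setminus\{1,n-1\}$ with $\nu(\{z(t)\})=0$. The function $E$ is bounded for times near $t$. It is jointly continuous at $(t,a)$ for every $a\ne z(t)$, including $a=0$ and $a=\infty$. Passing to the limit along grid points that tend to $t$ gives $\int E(t,a)\,\nu(da)=0$. □

*Proof of Theorem 8.* By Theorem 7 every density has a squeeze of area at least $\lambda\int f$. Let $x$ be the width function of the measure in Lemma 9, so that $A(x)=1$. We show that
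$$S(x,D)\le S(x,D_w)\qquad\text{for every design $D$ and every }w\in(0,1).\tag{12}$$
The argument is the comparison with an ordered family of stationary configurations, familiar from Aubry–Mather theory (see Bangert 1988).

Write $D=(z(t_1),\dots,z(t_n))$ with $0<t_1<\dots<t_n<n$. First deform it by
$$t_i(\tau)=\max(t_i,\ \tau+i-1),\qquad 1-n\le\tau\le w .$$
This is a path of designs from $D$ to a design $D^*$ with times $t_i^*\ge w+i-1$. By (3), $S$ is Lipschitz along the path.

A moving point has time $t=\tau+i-1$. Its neighbors have depths $p\ge z(t-1)$ and $q\ge z(t+1)$. This includes $i=1$, where $p=0=z(t-1)$, and $i=n$, where $q=\infty$. By (10), the monotonicity of $e_a$ and Lemma 9, the contribution of this point to $dS/d\tau$ is at least
$$z'(t)\int E(t,a)\,\nu(da)=0,$$
except for countably many $\tau$. Thus $S(x,D)\le S(x,D^*)$.

Now pass from $D_w$ to $D^*$ by
$$t_i(\tau)=\min(t_i^*,\ \tau+i-1),\qquad w\le\tau\le n .$$
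This time a moving point has neighbors $p\le z(t-1)$ and $q\le z(t+1)$. For $i=n$ this holds because $z(t+1)=\infty$. So $dS/d\tau\le0$ almost everywhere, and $S(x,D^*)\le S(x,D_w)$. This proves (12).

Integrating (12) over $w$ gives $S(x,D)\le\lambda$ for all $D$, by Theorem 7. The symmetric density with width function $x$ therefore attains the minimum. Since that minimum does not depend on the chosen solution of (6), $\lambda$ is unique. □

**Corollary 10.** (a) *For $r\ge1$ we have $1/\lambda_1=\alpha_{\rm univ}(r)$, and the universal hat of Theorem 1(a) is itself a worst density.*

(b) *For $r=1$, $\lambda_n$ is the largest eigenvalue of the moving average $v\mapsto\frac12\int_{t-1}^{t+1}v$ on $L^2(0,n)$, where $v=0$ outside $(0,n)$. In particular*
$$\lambda_1=\frac12,\qquad\lambda_2=\frac1{4\arctan(1/3)}\approx0.777 .$$

*Proof.* (a) For $n=1$, equation (7) reads $-\lambda y'=M(1,y)$. Hence $1/\lambda=\int_0^1dy/M(1,y)$, and the substitution $y=v^{r+1}$ gives $\alpha_{\rm univ}$. By (12), $x(z)\,m(0,z)$ is constant for the density constructed above. So $x(z)$ is proportional to $z/G(z)=\max_ax_a(z)$. By (2) this is, up to scale, the width function of the universal hat.

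(b) The function $v=-(\sqrt y\,)'$ is positive on $(0,n)$, and (7) becomes $\lambda v(t)=\frac12\int_{t-1}^{t+1}v$. A positive eigenfunction belongs to the largest eigenvalue, which is simple. In particular $v$ is symmetric about $n/2$.

For $n=2$ and $0<t<1$ we get $2\lambda v'(t)=v(t+1)$ and $2\lambda v'(t+1)=-v(t)$. So $v(t)$ is proportional to $\sin\bigl(\frac\pi4+\frac{2t-1}{4\lambda}\bigr)$ on $[0,1]$. The eigenvalue equation at $t=0$ and $t=1$ gives $v(1)=2v(0)$, that is, $\tan\bigl(\frac\pi4+\frac1{4\lambda}\bigr)=2$. Positivity of $v$ selects the stated root. □

*Remark.* Theorems 4 and 8 give $1/\lambda_n\le\rho_n$ for $r\ge1$. For $n=1$ this is the inequality $\alpha_{\rm univ}\le\alpha_{\rm tdr}$ noted by Leydold (2003). The hypothesis $r\ge1$ cannot simply be dropped from Theorem 8. For $r=0$ and $n=1$, equation (6) gives $\lambda=6/\pi^2$, while Theorem 4 guarantees the larger value $1-1/e$.

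## 5. Many construction points

For large $n$ we can treat the hat as well, and all $r\ge0$. Define a symmetric density $f_r$ by
$$f_r\Bigl(\pm\int_0^\theta\cos^{-2r}\tau\,d\tau\Bigr)=\cos^{2r+2}\theta,\qquad 0\le\theta<\pi/2,$$
and $f_r=0$ elsewhere. For example,
$$f_0(x)=\cos^2x\quad(|x|\le\pi/2),\qquad f_{1/2}(x)=\cosh^{-3}x,\qquad f_1(x)=(1+x^2)^{-2}.$$
The last is a rescaled Student density with three degrees of freedom. From (5) we find
$$\frac{dz}{d\theta}=\frac{2\sin\theta}{\cos^{2r+1}\theta},\qquad -G''=(r+1)\cos^{4r+2}\theta,\qquad \frac{-G''}{2G}\Bigl(\frac{dz}{d\theta}\Bigr)^2=2(r+1).\tag{13}$$
The width function of $f_r$ has $x(0+)=0$ and $x'(z)=\frac12\cot\theta$. Thus $f_r$ is $T_c$-concave, and its measure in (2) is $\nu=\frac12\,d\theta$, which is uniform in the angle.

**Theorem 11.** *Fix $r\ge0$, put $\beta_n=(r+1)\pi^2/(24n^2)$, and let $n\to\infty$.*

(a) *There are random designs with $n$ levels, independent of $f$, such that uniformly over all $T_c$-concave probability densities*
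$$\mathbb E\int(h-f)\le(1+o(1))\,\beta_n,\qquad\mathbb E\int(f-s)\le(2+o(1))\,\beta_n .$$
*Every realization satisfies $\int(h-s)\le(3+o(1))\,\beta_n$.*

(b) *For $f=f_r/\int f_r$, every choice of $2n+1$ construction points, with or without the mode, satisfies*
$$\int(h-f)\ge(1-o(1))\,\beta_n,\qquad\int(f-s)\ge(2-o(1))\,\beta_n .$$

(c) *We have $\rho_n-1\sim3\beta_n$. If $r\ge1$, then $1-\lambda_n\sim2\beta_n$.*

*Proof.* We describe depths by their angles and put
$$\delta=1-G_D/G\ge0,\qquad\eta=G^\zeta/G-1\ge0 .$$
Adding construction points can only improve hat and squeeze.

Let $\varepsilon=n^{-1/2}$ and $I=[n^{-2},\pi/2-n^{-2}]$. Let $B$ consist of $\pi/4$, the angles $n^{-2}(1+\varepsilon)^k<\pi/4$ with $k\ge0$, and their mirror images in $\pi/4$. Then $|B|=O(\sqrt n\log n)$.

Suppose a design contains $B$. On each of its cells $[\theta_-,\theta_+]\subset I$, both $\sin\theta$ and $\cos\theta$ vary by a factor $1+O(\varepsilon)$. Let $\vartheta$ be the angle of the point $\zeta_j$ of that cell. The remainder formulas for secant and tangent, together with (13), give
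$$\begin{aligned}\delta&=(1+O(\varepsilon))\;2(r+1)\,(\theta-\theta_-)(\theta_+-\theta),\\ \eta&=(1+O(\varepsilon))\;2(r+1)\,(\theta-\vartheta)^2.\end{aligned}\tag{14}$$
The implied constants depend only on $r$.

(a) Take a grid of spacing $d=\pi/(2(n-|B|))$ with a uniform random shift. Let the design consist of $B$ and the grid points in $I$. It has at most $n$ points, and we may add more afterwards.

In its first cell, $a\,g(z_1)\le G_D(a)\le G(a)\le G^\zeta(a)=a$ and $z_1=O(n^{-4})$. In its last cell, $\cos^2(n^{-2})=G_D\le G\le G^\zeta=1$. So $\delta$ and $\eta$ are $O(n^{-4})$ in both.

Every other cell lies in one grid interval. Choose $\vartheta$ as the point of the cell nearest to the midpoint of that interval. If $\tau\in[0,1]$ is the relative position of $\theta$ in the interval, then (14) gives
$$\delta\le(1+O(\varepsilon))\,2(r+1)\,d^2\,\tau(1-\tau),\qquad\eta\le(1+O(\varepsilon))\,2(r+1)\,d^2\,(\tau-\tfrac12)^2 .$$
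For fixed $\theta$ the position $\tau$ is uniform. The factors $\tau(1-\tau)$ and $(\tau-\frac12)^2$ have means $1/6$ and $1/12$, and their sum is always $1/4$. Since $2(r+1)d^2\sim12\beta_n$, integration against $\nu$ in Lemma 2 proves (a).

(b) Add the mode, and add $B$ on both sides. The cells inside the two copies of $I$ number at most $2n+o(n)$. Their angular lengths $d_j$ sum to $\pi-o(1)$. By Hölder's inequality,
$$\sum_jd_j^3\ge(1-o(1))\,\frac{\pi^3}{4n^2}.$$
After normalization, $\nu$ is $d\theta/\pi$ on each side. Over a cell of length $d_j$ we have $\int(\theta-\theta_-)(\theta_+-\theta)\,d\theta=d_j^3/6$, and $\int(\theta-\vartheta)^2d\theta\ge d_j^3/12$ for every $\vartheta$. Lemma 2 and (14) now give both bounds.

(c) A single realization in (a) is a fixed design. So the optimality in Theorem 4 gives $\rho_n-1\le(3+o(1))\beta_n$. Applying (b) to the design of Theorem 4 gives the reverse inequality. The statement on $\lambda_n$ follows from (a), (b) and Theorem 8. □

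*Remark.* By (b) and (c), the fixed levels of Theorem 4 have asymptotically the same worst-case gap between hat and squeeze as points optimized separately for each density. For $r=1$ the ratio-of-uniforms region of $f_1$ is an ellipse, and the constants agree with the classical ones for plane convex sets. The cell-by-cell estimate in (b) is the usual one in that theory (McClure and Vitale 1975).

*Remark.* For finite $n\ge2$ we have not determined the worst-case value of the optimal rejection constant, nor that of the optimal squeeze when $r<1$. For these quantities, Theorems 4 and 7 give bounds and Theorem 11 gives the asymptotics.
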